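# Can Constant Fitting Compensate for Reproduction Bias? Tight High-Frequency Bounds for Arcsine-Free Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural symbolic regression (NSR) models usually copy a template from their training data and then fit its constants. This need not limit accuracy, since a single template containing sin and arcsin can approximate every continuous function. We study expressions of bounded size without inverse trigonometric operators, allowing arbitrary real constants. We measure population error in the limit of high-frequency targets and show two results. (1) On targets built from nested sines, an expression with even one trigonometric operator too few, or one level of nesting too few, has $R^2\le o(1)$. (2) On every continuous quasi-periodic target, the best error attainable with $s$ distinct trigonometric arguments equals the value of a game with $s$ adaptive queries, as first the frequency and then the size bound grow. For a sum of $k\ge s$ unit sinusoids with rationally independent frequencies, the best limiting $R^2$ lies between $s/k$ and $2s/k$. The lower bounds on error apply to every test-time strategy that stays within a finite set of such templates. We obtain no rate of convergence.

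## 1. Introduction

Symbolic regression searches for a formula that explains numerical data. NSR methods such as NeSymReS (Biggio et al., 2021) divide this search into two parts. A pre-trained Transformer proposes a template, and an optimizer chooses its constants.

Sato and Sato (2025) observed that the proposed template is usually copied from the training data. They named this *reproduction bias* and argued from experiments that it severely restricts the search space. They also found that a larger beam improves accuracy while leaving the bias largely intact. This raises the question of how far accuracy can be improved without removing the bias.

Counting templates does not answer the question, because constants can carry unlimited information. Two nested sines already approximate arbitrary values on any finite set of points (Yarotsky, 2023). With arcsin, one template approximates every continuous function on a cube (Yarotsky, 2021).

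We answer the question at high frequency for a vocabulary that covers both reproduction experiments of Sato and Sato. The underlying principle is that each trigonometric operator reads at most one new angle. Large constants and cancellations among the other operators cannot make it read more.

Our contributions are as follows. All concern bounded-size, arcsine-free expressions in the high-frequency limit.

- We prove a tight hierarchy theorem. A tree of $k$ sines is itself an expression with $k$ trigonometric operators, but no expression with $k-1$ does better than a constant. The same holds for nesting depth.
- We characterize the optimal error on every continuous quasi-periodic target exactly, as the value of a query game.
- We deduce limits on accuracy that hold under unlimited test-time computation whenever the output is a reproduction.

## 2. Related Work

Fixed formulas that approximate every continuous function were given by Boshernitzan (1986), Laczkovich and Ruzsa (2000), and Yarotsky (2021). Their constructions use integration, arcsin or the floor function. Table 1 lists the closest negative results. Yarotsky (2023) conjectured that fixed-size sine networks of any depth are not universal. This follows from Theorem 4.2, which also identifies the number of operators at which all correlation with the target disappears.

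**Table 1.** Lower bounds for fixed-size models with unrestricted constants.

| Study | Model | Conclusion |
|---|---|---|
| Yarotsky (2021) | Piecewise Pfaffian activations, excluding sine | Not universal |
| Yarotsky (2023) | One transcendental layer, or two sine layers with one neuron in the second | Not universal |
| This work | Any arcsine-free expression of Section 3 | Tight thresholds and exact limiting error |

Depth separations based on counting oscillations (Telgarsky, 2016) do not apply here, since one sine can oscillate arbitrarily fast.

Our proofs borrow several ideas. Equidistribution for functions of regular growth was studied by Boshernitzan (1994). Sorting subexpressions by their rate of change is standard in symbolic asymptotics (Richardson et al., 1996). Lemma A.2 is in the spirit of the structure theorem of Risch (1979), and Lemma A.6 uses a rank argument like that of Rosenlicht (1983). Our game is a continuous analogue of parity decision trees, for which Blais et al. (2015) proved a counterpart of Corollary 4.5.

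## 3. Problem Formulation

### 3.1 Expressions

An *expression* is a finite tree whose leaves are variables $x_1,\dots,x_d$ or real constants, and whose operators belong to

$$\mathcal O=\{+,-,\times,\div,\exp,\log,\sqrt{\cdot},\operatorname{sgn},\sin,\cos,\tan\}.$$

Its *size* is its number of nodes. We require it to be defined almost everywhere on $[0,1]^d$. For a target $T$ and $\mathbf x$ uniform on this cube, let

$$\operatorname{MSE}(e,T)=\mathbb E\,(T(\mathbf x)-e(\mathbf x))^2,\qquad R^2(e,T)=1-\frac{\operatorname{MSE}(e,T)}{\operatorname{Var}T}.$$

A *phase* of $e$ is a subexpression that occurs as the argument of sin, cos or tan. Identical phases are counted once. A phase has *height* 1 if it contains no trigonometric operator. Otherwise its height is one more than the largest height of its own phases. We write $n_l(e)$ for the number of phases of height at least $l$.

### 3.2 Reproduction

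An *instance* of a template is obtained by replacing the value $z$ of each node by $cz+c'$, with separate real constants at each node. This includes the way NeSymReS inserts constants. A regressor *reproduces* a training set $E_{\rm templ}$ if it only outputs instances of its members. For finite $E_{\rm templ}$, these instances have bounded size.

## 4. Theoretical Analysis on the Power of Constant Fitting

### 4.1 Nested Targets

**Definition 4.1 (Sine tree).** Take a finite rooted tree $\mathcal T$ whose leaves $v$ carry rationally independent real numbers $\gamma_v$. For $\Lambda>0$, set

$$\psi_v=\Lambda\gamma_vx\ \text{ at a leaf},\qquad \psi_v=\Lambda\sum_{w\text{ child of }v}\sin\psi_w\ \text{ otherwise}.$$

The target is $T_\Lambda=\sin\psi_{\rm root}$ on $[0,1]$. Let $n_l(\mathcal T)$ count the nodes of height at least $l$, where leaves have height 1.

**Theorem 4.2.** *Fix a sine tree $\mathcal T$, a size bound $S$ and $\varepsilon>0$. For all sufficiently large $\Lambda$, every expression $e$ of size at most $S$ with $n_l(e)<n_l(\mathcal T)$ for some $l$ satisfies*

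$$R^2(e,T_\Lambda)\le\varepsilon .$$

The threshold is tight. The target itself has $n_l=n_l(\mathcal T)$ for every $l$, and it achieves $R^2=1$.

### 4.2 Quasi-periodic Targets

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $f:\mathbb T^k\to\mathbb R$ be continuous.

**Definition 4.3 (Phase query game).** A point $\theta$ is drawn uniformly from $\mathbb T^k$. A player adaptively chooses $s$ vectors $m\in\mathbb Z^k$, learning $m\cdot\theta\bmod2\pi$ after each choice, and then estimates $f(\theta)$. Let $\Delta_s(f)$ be the infimum of the mean squared error over Borel strategies.

**Theorem 4.4.** *Let $\Gamma\in\mathbb R^{k\times d}$ have rationally independent rows, and let $T_\Lambda(\mathbf x)=f(\Lambda\Gamma\mathbf x)$. Let $\mathrm{Err}_s(S,\Lambda)$ be the infimum of $\operatorname{MSE}(e,T_\Lambda)$ over expressions of size at most $S$ with at most $s$ phases. Then*

$$\liminf_{\Lambda\to\infty}\mathrm{Err}_s(S,\Lambda)\ge\Delta_s(f)\ \text{ for every }S,\qquad \lim_{S\to\infty}\limsup_{\Lambda\to\infty}\mathrm{Err}_s(S,\Lambda)=\Delta_s(f).$$

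**Corollary 4.5.** *For $f(\theta)=\sum_{j=1}^k\sin\theta_j$ and $s\le k$,*

$$\frac{k-2s}2\le\Delta_s(f)\le\frac{k-s}2 .$$

*Hence the best limiting $R^2$ lies between $s/k$ and $2s/k$.*

**Remark 4.6.** Keeping $s$ of the sinusoids is not always optimal. For $s=2$ and $k\ge3$, first query $\alpha=\theta_1-\theta_2$. Then query $\theta_1$ if $\cos\alpha>-1/2$, and $\theta_3$ otherwise. The explained variance is $\mathbb E\max(1+\cos\alpha,1/2)$, so $R^2=(5/3+\sqrt3/\pi)/k>2.2/k$.

All proofs are in Appendix A.

## 5. Can Test-time Computation Overcome These Bounds?

**Corollary 5.1.** *Let $E_{\rm templ}$ be a finite set of templates over $\mathcal O$, each with at most $s$ trigonometric operators nested at most $h$ deep. As $\Lambda\to\infty$, every regressor that reproduces $E_{\rm templ}$ has*

1. *$R^2\le o(1)$ on each sine tree with more than $s$ nodes or height greater than $h$;*
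2. *$R^2\le2s/d+o(1)$ on $\sin\Lambda x_1+\dots+\sin\Lambda x_d$.*

This follows because Theorems 4.2 and 4.4 are uniform in the constants. The beam size, the number of samples, the number of verifier calls and the quality of the optimizer play no role.

Neither main restriction can simply be removed. At fixed $\Lambda$, a sufficiently large polynomial fits the target without any trigonometric operator. If arcsin is allowed, as in the full NeSymReS vocabulary, one fixed template is uniformly dense in $C([0,1]^d)$ (Yarotsky, 2021, Theorem 3).

## 6. Conclusion

Without inverse trigonometric operators, constants cannot replace missing structure at high frequency. One missing sine loses all the explained variance on nested targets, and a query game gives the exact loss on quasi-periodic targets. Our compactness argument does not say how large $\Lambda$ must be. It therefore makes no numerical prediction for the bounded constants used in the experiments of Sato and Sato, and finding a rate remains open.

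## A. Theoretical Background and Proof

We represent each expression locally as a function of equidistributed angles, sorted by speed. The central step, Lemma A.6, rules out cancellation between different speeds. It leads to Proposition A.8, from which both theorems follow.

### A.1 Preliminary

Fix a nonprincipal ultrafilter on $\mathbb N$, with ultrapower ${}^*\mathbb R$. We write $\operatorname{st}$ for the standard part, with values $\pm\infty$ allowed, and $\approx$ for equality up to an infinitesimal. A sequence of univariate expressions of one shape becomes a single expression with constants in ${}^*\mathbb R$.

Probabilities refer to the Loeb (1975) measure on ${}^*[0,1]$. For a uniformly bounded sequence of measurable functions $h=(h_n)$, the expectation $\mathbb E[\operatorname{st}h]$ is the ultralimit of $\int_0^1h_n$. We omit $\operatorname{st}$ when treating a finite function as a random variable.

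Let $\mathcal R=\mathbb R_{\rm an,exp}$ be the real field with exp and all restricted analytic functions. We use four published facts.

**(F1)** $\mathcal R$ is o-minimal and has definable choice and analytic cell decomposition. Its definable functions are piecewise compositions of real constants, field operations, exp, log and restricted analytic functions (van den Dries and Miller, 1994; van den Dries et al., 1994).

**(F2)** Let $Y$ be definable with parameters in ${}^*\mathcal R$ and contained in a box of finite size around the origin. Then $\operatorname{st}Y$ is closed and definable in $\mathcal R$, and $\dim\operatorname{st}Y\le\dim Y$ (Marker and Steinhorn, 1994; van den Dries, 1997).

**(F3)** The field $\mathbb R^{LE}$ of logarithmic-exponential series is a proper elementary extension of $\mathcal R$, in which restricted analytic functions act by Taylor expansion. If a subfield $\mathbb F\subseteq\mathbb R$ is closed under exp and log, the same construction over $\mathbb F$ gives a subfield $\mathbb F^{LE}$. It is closed under exp, log and substitution of infinitesimals into power series over $\mathbb F$. Its finite elements have standard parts in $\mathbb F$ (van den Dries et al., 1997, 2001).

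**(F4)** Consider a field of characteristic zero with derivations $D$ and common field of constants $C$. Suppose $Dz_j=z_jDy_j$ and $z_j\ne0$ for all $D$ and all $j\le n$. If the $y_j$ are $\mathbb Q$-independent modulo $C$, then $\operatorname{trdeg}_CC(y,z)\ge n+\operatorname{rank}(Dy_j)$ (Ax, 1971, Theorem 3).

A *term* in $(x,\theta_1,\dots,\theta_q)$ is built from constants, $x$, $\cos\theta_j$ and $\sin\theta_j$ by field operations, exp, log, sin and cos. The coordinate $\theta_j$ itself is not a term.

A *box* is a product of nondegenerate compact real intervals. A term with constants in ${}^*\mathbb R$ is *tame* on a box $B$ if it is defined throughout ${}^*B$ and all its trigonometric arguments are finite there. These arguments then have a common real bound, so the term is definable in ${}^*\mathcal R$. Partial derivatives of tame terms are tame.

To *subdivide* $B$ is to cover it, up to a null set, by countably many sub-boxes with disjoint interiors. We use the next lemma whenever we subdivide or shrink a box.

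**Lemma A.1 (Regularity).** *Let $a$ be tame on $B$. There is a subdivision such that the following hold on each ${}^*Q$.*

1. *The sign of $a$ is constant, and $a$ is everywhere infinite or everywhere finite.*
2. *In the finite case, $a(u)\approx\bar a(\operatorname{st}u)$ and $\nabla a(u)\approx\nabla\bar a(\operatorname{st}u)$. Here $\bar a$ is definable, analytic, and either identically zero or nowhere zero.*

*Proof.* By (F2), the boundaries of the sign sets of $a$ have closed, lower-dimensional standard parts. The sign is constant on any box that avoids them.

Next take the standard part of the graph of $a/(1+|a|)$. Its fibers over $B$ are intervals, by the intermediate value theorem on infinitesimal segments. By (F2), they are single points outside a lower-dimensional set. Analytic cell decomposition now gives every claim except the one about gradients.

Apply the same argument to each partial derivative. On a box where $a$ is finite, a partial derivative cannot be everywhere infinite with constant sign. It is therefore finite, and integration along coordinate segments identifies its standard part. ∎

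**Lemma A.2 (No linear motion).** *Let $g(\theta)$ be a term with real constants on an open box, and let $\nu\in\mathbb R^q$ have rationally independent entries. If $\nu\cdot\nabla g$ is constant, then $g$ is constant.*

*Proof.* Work in the fraction field of the complex-valued analytic functions on the box. Let $D=\nu\cdot\nabla$, with field of constants $C_D$.

Each node $\exp a$, $\log a$, or $\sin a$ or $\cos a$ supplies a pair $(\alpha,e^\alpha)$, with $\alpha=a$, $\log a$, or $\mathrm ia$ respectively. Start from $\mathbb C(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_q})$ and adjoin these pairs in order. Take relative algebraic closures at every stage, and omit pairs that add nothing.

This gives fields $F_0\subset\dots\subset F_n\ni g$ with $\operatorname{trdeg}_{\mathbb C}F_l=q+l$. Exactly one of $\alpha_l,e^{\alpha_l}$ lies in $F_{l-1}$. Each $\alpha_l$ is real or imaginary, and an imaginary $\alpha_l$ lies in $F_{l-1}$. This last property is the one that arcsin would violate.

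We show by induction on $n\ge0$ that every $g\in F_n$ with $Dg\in\mathbb C$ is constant.

**Step 1 (linear independence).** Suppose $D(\mathrm i\,m\cdot\theta+\sum_lr_l\alpha_l)=0$ with integer coefficients. If $n=0$, then $m=0$ at once.

Otherwise let $\rho$ and $\sigma$ be the sums of the real and of the imaginary summands $r_l\alpha_l$. Then $D\rho=0$ and $D\sigma=-\mathrm i\,m\cdot\nu$. Since $\sigma\in F_{n-1}$, it is constant, so $m=0$. One of $\rho,e^\rho$ lies in $F_{n-1}$, so $\rho$ is constant too.

If $l$ were the largest index with $r_l\ne0$, both $\alpha_l$ and $e^{\alpha_l}$ would now lie in $F_{l-1}$. Hence the $\mathrm i\theta_j$ and $\alpha_l$ are $\mathbb Q$-independent modulo $C_D$.

**Step 2 (Ax's theorem).** Applying (F4) with all partial derivatives gives $\operatorname{trdeg}_{\mathbb C}F_n(\theta)=2q+n$. Thus the $\theta_j$ are algebraically independent over $F_n$.

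Applying (F4) with $D$ alone shows that $F_n(\theta)$ has transcendence degree at least $q+n+1$ over $C_D\cap F_n(\theta)$. So this intersection has transcendence degree at most $q-1$ over $\mathbb C$. It contains the $q-1$ independent forms $\nu_1\theta_j-\nu_j\theta_1$ for $j\ge2$. If $Dg=c$, it also contains $g-c\theta_1/\nu_1$. Hence $g\in F_n$ is algebraic over $\mathbb C(\theta)$, and must be constant. ∎

**Lemma A.3 (Standard parts of terms).** *Let $a(\theta)$ be tame and finite on $Q$, with $\bar a$ as in Lemma A.1. Then $\bar a$ equals a term with real constants on some sub-box.*

*Proof.* Write $a=a(\theta;w)$, where $w$ lists the constants, and let $K\in\mathbb R$ bound the trigonometric arguments. By transfer, for every real $\tau>0$ there is a real vector $w(\tau)$ such that on $Q$ the term is defined, obeys the bound $K$, and lies within $1/\tau$ of $\bar a$. By (F1), we may choose $w(\tau)$ definably.

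Take a positive infinite $X\in\mathbb R^{LE}$. Then $\bar a(\theta)=\operatorname{st}a(\theta;w(X))$ for every real $\theta\in Q$. By (F1), $w(X)$ is obtained from $X$ by finitely many operations. Let $R_0$ be the countable set consisting of the real constants used and the Taylor coefficients of the analytic functions used, taken at the standard parts of their arguments.

Let $\mathbb F_\theta$ be the smallest field that contains $R_0$ and all $\cos\theta_j,\sin\theta_j$ and is closed under exp, log, sin and cos. By (F3), $w(X)$ and then $a(\theta;w(X))$ lie in $\mathbb F_\theta^{LE}$. Hence $\bar a(\theta)\in\mathbb F_\theta$.

So at each point, $\bar a$ agrees with one of the countably many terms with constants in $R_0$. One of them agrees with $\bar a$ on a set of positive measure, and therefore on a sub-box, by analyticity. ∎

### A.2 Charts

**Definition A.4 (Chart).** Take a box $B=I\times\prod_{j\le q}J_j$ with $I\subseteq[0,1]$ and $J_j\subseteq[0,2\pi]$. Divide the angles $\theta_j$ into ordered blocks $1,2,\dots$, and let $x$ form block 0. Give each angle a tame term $\varphi_j$ in the variables of earlier blocks. Define a derivation $V$ recursively by $Vx=1$ and $V\theta_j=V\varphi_j$.

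Set $\omega_0=1$. These data form a *chart* if each block $b\ge1$ has a positive tame *speed* $\omega_b$, depending only on earlier blocks, such that on ${}^*B$:

1. $\omega_b/\omega_{b-1}$ is infinite;
2. for $j$ in block $b$, the ratios $V\varphi_j/\omega_b$ are finite, with analytic standard parts $\nu_j$ that are $\mathbb Q$-independent as functions.

By analyticity, the values of the $\nu_j$ in a block are rationally independent almost everywhere.

For $x\in{}^*I$, compute $\theta_j(x)=\varphi_j\bmod2\pi$ block by block. The *event* $Z$ of the chart is the set of $x$ for which every $\theta_j(x)$ lies in ${}^*J_j$. On $Z$, write $u(x)=(x,\theta(x))$ and regard terms as functions of $x$ through $u$. In the interior of the box, $V$ is differentiation along $u$.

A chart can be *refined* in two ways. We can subdivide its box. We can also *unfold* it by an integer $N$, replacing each $\varphi_j$ by $\varphi_j/N$. Unfolding gives $N^q$ charts, with intervals $(J_j+2\pi l_j)/N$ for $0\le l_j<N$. Terms remain terms, because $\cos N\theta$ and $\sin N\theta$ are polynomials in $\cos\theta$ and $\sin\theta$. By the next lemma, both operations partition $Z$ up to a null set.

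**Lemma A.5 (Equidistribution).** *The image under $\operatorname{st}u$ of Loeb measure on $Z$ is $(2\pi)^{-q}$ times Lebesgue measure on $B$.*

*Proof.* We use induction on the number of blocks, the case $q=0$ being immediate. Let $b$ be the last block. Let $y$, $B'$ and $Z'$ be the variables, box and event of the earlier blocks. By Fourier analysis, it suffices to prove

$$\int_{Z'}h(y(x))\,e^{\mathrm i\Phi(y(x))}\,dx\approx0\tag{1}$$

for each nonzero integer combination $\Phi$ of the $\varphi_j$ in block $b$, and for a family of real functions $h$ with dense span in $L^1(B')$.

Put $\zeta=V\Phi$. After subdivision, $\zeta/\omega_b$ is nowhere infinitesimal, so $\delta=\omega_{b-1}/\zeta$ is infinitesimal. Lemma A.1 gives $\nabla\delta\approx0$, and hence $V\delta/\omega_{b-1}\approx0$. Now

$$V(1/\zeta)=V\delta/\omega_{b-1}+\delta\,V(1/\omega_{b-1}).$$

The same identity for consecutive speeds shows inductively that $V(1/\omega_{b-1})\approx0$. Thus $V(1/\zeta)\approx0$.

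Take $h$ smooth and supported in the interior of one box of the subdivision. Then $h(y(x))$, extended by zero, is internally smooth with compact support. Indeed, induction on the coordinates shows that the preimage of a closed box inside the interior of $B'$ is internally closed, and that $y$ is smooth near it.

Integration by parts turns (1) into $\mathrm i\int V(h/\zeta)e^{\mathrm i\Phi}dx$. The integrand is infinitesimal, since $Vh/\omega_{b-1}$ is finite. ∎

**Lemma A.6 (No cancellation).** *Let $\theta$ denote block $b\ge1$ of a chart, and let $y$ denote the earlier variables. If $a(y,\theta)$ is tame and $Va/\omega_b$ is finite, then $\nabla_\theta a$ is finite on every box of some subdivision.*

*Proof.* Put $D=V/\omega_b$, acting on functions of $(y,\theta)$. Its coefficients depend only on $y$, so it commutes with each $\partial_i=\partial/\partial\theta_i$. After shrinking, $D$ maps a finite tame term to a finite one, and acts on standard parts as $\nu\cdot\nabla_\theta$.

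Call $a$ *bad* on a box if some $p=\partial_ja$ is nowhere zero, $|\partial_ia|\le|p|$ for all $i$, and $\delta=Da/p$ is infinitesimal. If the lemma fails, Lemma A.1 gives a bad term. We show that none exists.

For bad $a$, put $\ell=\log|p|$. Differentiating $Da=\delta p$ gives

$$D\partial_ia=p\,(\partial_i\delta+\delta\,\partial_i\ell),\tag{2}$$

where $\partial_i\delta\approx0$ after shrinking.

**Step 1 (reduction to finite $\nabla_\theta\ell$).** Shrink so that one component $p_1$ of $\nabla_\theta\ell$ is largest in absolute value, and is everywhere finite or everywhere infinite. In the infinite case, (2) with $i=j$ gives $D\ell/p_1\approx0$. So $\ell$ is bad, and we repeat the argument with $\ell$ in place of $a$.

Suppose this never stops. We obtain infinite terms $p_1,p_2,\dots$ on nested boxes, with $p_{n+1}=\partial_ip_n/p_n$ for some $i$ depending on $n$. Lemma A.1, applied to the infinitesimal $1/\log|p_n|$, lets us arrange $|p_{n+1}|\le\log^2|p_n|$.

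At any point, distinct monomials in $p_1,\dots,p_n$ then have infinite or infinitesimal ratio. These $n$ values are therefore algebraically independent over $\mathbb Q$.

However, every $p_n$ is a rational function over $\mathbb Q$, with nonvanishing denominator, of one finite list. The list consists of the subterms of the original $a$, together with the sine and cosine of each trigonometric argument and angle. This is a contradiction for large $n$. So some bad $a$ has finite $\nabla_\theta\ell$.

**Step 2 (normalization).** For this $a$, equation (2) gives $D\partial_ia/p\approx0$. Choose a real $\theta^0$ in the box and put

$$p^0(y)=p(y,\theta^0),\qquad \tilde a=\frac{a(y,\theta)-a(y,\theta^0)}{p^0(y)},\qquad\lambda(y)=\frac{Dp^0}{p^0}.$$

Since $\nabla_\theta\ell$ is finite, $p/p^0$ and its inverse are finite. Thus $\nabla_\theta\tilde a$ and $\tilde a$ are finite, and $\partial_j\tilde a$ is not infinitesimal. Moreover,

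$$D\partial_i\tilde a+\lambda\,\partial_i\tilde a=D\partial_ia/p^0\approx0 .$$

After shrinking, the case $i=j$ shows that $\lambda$ is finite.

**Step 3 (contradiction).** Fix a real $y$ at which $\nu(y)$ has rationally independent entries. Let $g(\theta)$ and $\bar\lambda$ be the standard parts of $\tilde a(y,\theta)$ and $\lambda(y)$. Then $\partial_jg\ne0$, and $\nu\cdot\nabla g+\bar\lambda g$ equals a constant $c$. By Lemma A.3, $g$ is a term with real constants on a sub-box.

If $\bar\lambda=0$, this contradicts Lemma A.2. Otherwise $\log|g-c/\bar\lambda|$ contradicts it on a smaller box. ∎

Call a tame term $\varphi$ *adjoinable* if adding an angle with function $\varphi$ and interval $[0,2\pi]$, to an existing or a new block, gives a chart. The event $Z$ is unchanged. Any nonzero rational multiple of $\varphi$ is then adjoinable to any refinement.

**Lemma A.7 (Insertion).** *Let $a$ be tame on a chart. On each chart of some refinement,*

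$$a=\sum_jm_j\varphi_j+c+\rho+\varphi,\tag{3}$$

*where $m_j\in\mathbb Z$, $c\in{}^*\mathbb R$, $\rho$ is finite and tame, and $\varphi$ is zero or adjoinable.*

*Proof.* We descend through the blocks, starting with $a$ at the last one and subdividing as needed. At block $b$ we hold a remainder $a_b$ that depends only on blocks $0,\dots,b$. If block $b+1$ exists, the remainder satisfies $Va_b/\omega_{b+1}\approx0$. There are three cases.

- **$Va_b/\omega_b$ is infinite.** Take $\varphi=a_b$, in a new block just after $b$ with speed $|Va_b|$, and stop.
- **It is finite and $b=0$.** Then $a_0$ is a constant plus a finite term. Stop with $\varphi=0$.
- **It is finite and $b\ge1$.** By Lemma A.6, $a_b(y,\theta)$ differs from $a'(y)=a_b(y,\theta^0)$ by a finite term, for a real $\theta^0$ in the box. By Lemma A.1, $Va'/\omega_b$ is finite, with analytic standard part $\nu'$. If $\nu'$ lies outside the rational span of this block's $\nu_j$, add $\varphi=a'$ to the block and stop. Otherwise write $\nu'=\sum r_j\nu_j$ and continue with $a_{b-1}=a'-\sum r_j\varphi_j$.

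Finally, unfold to clear the denominators of the $r_j$. ∎

### A.3 Old and New Phases

Expressions are now univariate, have constants in ${}^*\mathbb R$, and are defined almost surely. Identities and inclusions hold up to null sets.

An expression is *over* a list $A=(a_1,\dots,a_s)$ if all its phases occur in $A$. The list is *closed* if each $a_i$ is over $(a_1,\dots,a_{i-1})$. Let $\mathcal F_A$ be the completed $\sigma$-algebra generated by the standard parts of $x$ and of all $e^{\mathrm ira_i}$ with $r\in\mathbb Q$.

The event that an expression $a$ is *old for $A$* is the essential union of the events

$$\Big\{a-\sum_ir_ia_i-c\text{ is finite}\Big\},\qquad r\in\mathbb Q^s,\ c\in{}^*\mathbb R.\tag{4}$$

Countably many of these events suffice to cover it. On its complement, $a$ is *new for $A$*.

**Proposition A.8.** *Let $A$ be closed and let $a$ be over $A$.*

1. *The value $\operatorname{st}a$ and the event that $a$ is old are $\mathcal F_A$-measurable.*
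2. *The conditional expectation $\mathbb E[e^{\mathrm ia}\mid\mathcal F_A]$ equals $e^{\mathrm ia}$ where $a$ is old, and $0$ where $a$ is new.*

*Proof.* Call a chart *adapted* to $A$ if $Z\in\mathcal F_A$ and the following hold on $Z$:

- (a) every $e^{\mathrm ir\varphi_j}$ with $r\in\mathbb Q$ is $\mathcal F_A$-measurable;
- (b) each $\varphi_j$ is a rational combination of the $a_i$, plus a constant, plus a finite function;
- (c) each $a_i$ is an integer combination of the $\varphi_j$, plus a constant, plus a finite tame term.

Refinement preserves these properties. We prove the proposition together with the claim that countably many adapted charts partition ${}^*[0,1]$, by induction on the length of $A$. For the empty list, use the chart with no angles.

**Step 1 (representation).** By (c) and the addition formulas, $\sin a_i$ and $\cos a_i$ are tame terms on $Z$. Build $a$ from these, subdividing so that the argument of each remaining operator has constant sign. Each chart has positive probability and $a$ is defined almost surely, so no forbidden sign occurs. A square root becomes $0$ or $\exp(\frac12\log(\cdot))$, and sgn becomes a constant.

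Hence $a$ is a tame term on each resulting chart. By Lemma A.1 and (a), $\operatorname{st}a$ is $\mathcal F_A$-measurable. Applying this to the expressions in (4) shows that those events lie in $\mathcal F_A$, and that $e^{\mathrm ia}$ is measurable on them. This proves everything except the claim about new $a$.

**Step 2 (extension).** Apply Lemma A.7, and adjoin $\varphi$ wherever it is nonzero. By (3), the resulting charts are adapted to $(A,a)$, which continues the induction. On a chart with $\varphi=0$, property (b) shows that $a$ is old.

**Step 3 (orthogonality).** Consider a chart with $\varphi\ne0$. The functions $h=g(x)e^{\mathrm i\sum r_ia_i}$, with $g$ continuous and $r$ rational, have dense span in $L^2(\mathcal F_A)$. Fix one, and unfold the original angles by a common denominator of the $r_i$.

By (c), (3) and Lemma A.1, after subdivision $he^{\mathrm ia}$ is infinitesimally close to $e^{\mathrm i\varphi}$ times a continuous function of the original coordinates. The new angle ranges over the whole circle, so Lemma A.5 gives $\mathbb E[1_Zhe^{\mathrm ia}]=0$. ∎

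For a subspace $W\subseteq\mathbb Q^k$, let

$$K_W=\{\theta\in\mathbb T^k:m\cdot\theta=0\text{ for all }m\in W\cap\mathbb Z^k\}.$$

This is a connected subtorus.

**Corollary A.9.** *Let $b_1,\dots,b_k$ be over a closed list $A$. Put $\Theta=\operatorname{st}(b\bmod2\pi)$ and $W=\{m\in\mathbb Q^k:m\cdot b\text{ is old for }A\}$. Then $W$ is an $\mathcal F_A$-measurable subspace. Given $\mathcal F_A$, the point $\Theta$ is uniform on a coset of $K_W$.*

*Proof.* Relations of the form (4) are closed under rational combinations. Proposition A.8 gives all the conditional Fourier coefficients of $\Theta$. ∎

### A.4 Main Theorems

In both lower bounds, suppose that a sequence of expressions of size at most $S$, with $\Lambda\to\infty$, violates the claim by a fixed margin. Pass to a subsequence with one shape and one pattern of coincidences among phases. We obtain an expression $e$ with constants in ${}^*\mathbb R$ and an infinite $\Lambda$.

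Let $A$ list the phases of $e$ by increasing height, so that $A$ is closed. Let $\hat e$ be $e$ clipped to a fixed real interval containing all values of the target. Clipping cannot increase the error, and $\hat e$ is $\mathcal F_A$-measurable by Proposition A.8.

#### Proof of Theorem 4.2

**Step 1 (independence across heights).** Let $L_l$ list all phases of $e$ and of the target with height less than $l$, by increasing height. We claim that every nontrivial rational combination of the $\psi_v$ of height $l$ is almost surely new for $L_l$.

For $l=1$, the list is empty and the combination is linear with infinite slope, so the claim holds.

Assume the claim for $l$. Suppose a nontrivial combination $\sum r_v\psi_v$ of height $l+1$ satisfies a relation (4) for $L_{l+1}$ with positive probability. Divide the relation by $\Lambda$. Every member of $L_{l+1}$ is over $L_l$, so on that event

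$$\sum_vr_v\sum_{\substack{w\text{ child of }v\\ \text{of height }l}}\sin\psi_w\approx b$$

for an expression $b$ over $L_l$. Given $\mathcal F_{L_l}$, the value $\operatorname{st}b$ is fixed. By Corollary A.9, the angles on the left are independent and uniform, so the left side has no atoms. This contradiction proves the claim.

Now take any nontrivial rational combination of target phases of height at least $l$. Applying the claim at the largest height that occurs shows that it is almost surely new for $L_l$. Applying Proposition A.8 at that height also shows that all the target angles are jointly uniform.

**Step 2 (a new child has a new parent).** Let $M_l$ consist of $A$, followed by the $\psi_w$ at distance greater than $l$ from the root, deepest first. Let $w$ have distance $l\ge1$, and let $v$ be its parent. We claim that wherever $\psi_w$ is new for $M_l$, the phase $\psi_v$ is new for $M_{l-1}$.

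Every member of $M_{l-1}$ is over $M_l$. Dividing any relation (4) for $\psi_v$ by $\Lambda$ therefore gives

$$Y:=\sum_{w'\text{ child of }v}\sin\psi_{w'}\approx b$$

for an expression $b$ over $M_l$.

Given $\mathcal F_{M_l}$, the children's angles are uniform on a coset of a connected subtorus. Where $\psi_w$ is new, this subtorus has a nonzero integer tangent vector $z$. The derivative of $Y$ along $z$ is $\sum z_{w'}\cos\psi_{w'}$. By joint uniformity, this is almost surely nonzero for all nonzero integer $z$ at once.

So $Y$ is a nonconstant analytic function on the coset, and its conditional law has no atoms. The relation thus has probability zero where $\psi_w$ is new, which proves the claim.

**Step 3 (counting).** Consider the event that $\psi_{\rm root}$ is old for $M_0$. On it, Step 2 shows that every target phase is old for its own list. Substituting these relations into one another shows that every target phase is old for $A$.

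Since $n_l(\mathcal T)>n_l(e)$, some nontrivial rational combination of the target phases of height at least $l$ eliminates all members of $A$ of height at least $l$. That combination is old for $L_l$. By Step 1, the event is null.

Hence $\psi_{\rm root}\bmod2\pi$ is uniform and independent of $\mathcal F_A$. It follows that

$$\mathbb E(T_\Lambda-\hat e)^2=\tfrac12+\mathbb E\hat e^2\ge\tfrac12=\operatorname{Var}T_\Lambda .$$

This contradicts $R^2>\varepsilon$ along the sequence. ∎

#### Proof of Theorem 4.4

**Step 1 (the game).** Let $v_0(W,\theta)$ be the variance of $f$ on $\theta+K_W$, and define

$$v_{j+1}(W,\theta)=\inf_{W'\supseteq W,\ \dim(W'/W)\le1}\ \mathbb E_{\theta'\in\theta+K_W}\,v_j(W',\theta').$$

One query suffices to pass from $W$ to $W'$, because $(W'\cap\mathbb Z^k)/(W\cap\mathbb Z^k)$ is cyclic. The infima range over countable sets, so nearly optimal choices can be made measurably. Thus $\Delta_s(f)\le v_s(\{0\},0)$.

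**Step 2 (one variable).** We prove the lower bound for $f(\beta+\Lambda\gamma x)$, uniformly in $\beta\in\mathbb R^k$, where $\gamma$ has rationally independent entries. Accordingly, we allow $\beta\in{}^*\mathbb R^k$.

Pad $A$ with zeros to length $s$, and let $A_j$ be its first $j$ entries. Apply Corollary A.9 to $b=\beta+\Lambda\gamma x$ and each $A_j$. This gives $\Theta$ and subspaces $W_0\subseteq\dots\subseteq W_s$ with three properties.

- $W_0=\{0\}$, because $m\cdot b$ has infinite slope when $m\ne0$.
- $\dim(W_{j+1}/W_j)\le1$, because any two relations can be combined to eliminate $a_{j+1}$.
- $W_{j+1}$ is $\mathcal F_{A_j}$-measurable, because each $m\cdot b-\sum_{i\le j+1}r_ia_i-c$ is already over $A_j$.

The last property says that each query is determined before its answer is seen. Given $\mathcal F_{A_j}$, the point $\Theta$ is uniform on a coset of $K_{W_j}$. Therefore

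$$\mathbb E[v_{s-j-1}(W_{j+1},\Theta)\mid\mathcal F_{A_j}]\ge v_{s-j}(W_j,\Theta).$$

Chaining these inequalities gives

$$\mathbb E(f(\Theta)-\hat e)^2\ge\mathbb E\,v_0(W_s,\Theta)\ge v_s(\{0\},0)\ge\Delta_s(f),$$

which is the required contradiction.

**Step 3 (several variables).** Fix $0<\delta<1/2$. Choose $\xi\in[-\delta,\delta]^d$ such that $\gamma=\Gamma\xi$ has rationally independent entries. Only countably many hyperplanes must be avoided. For any real expression $e$,

$$\operatorname{MSE}(e,T_\Lambda)\ge\int_{[\delta,1-\delta]^d}\int_0^1(T_\Lambda-e)^2(\mathbf x+t\xi)\,dt\,d\mathbf x .$$

Almost every restriction of $e$ to such a segment is defined almost everywhere. It has size at most $5S$ and at most $s$ phases. Step 2 bounds the right side below by $(1-2\delta)^d(\Delta_s(f)-o(1))$. Let $\Lambda\to\infty$ and then $\delta\to0$.

**Step 4 (matching construction).** Take a strategy with error at most $\Delta_s(f)+\varepsilon$, nonzero queries, and output bounded by $\|f\|_\infty$. Finitely many query sequences carry all but an arbitrarily small probability.

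For each prefix of these sequences, approximate the next decision, or the final output, in probability by a function of the answers that is constant on the cells of a finite grid. Use a fixed query and output zero on all other branches. This gives a finite decision tree with error at most $\Delta_s(f)+2\varepsilon$. Its output $g(\theta)$ is Riemann integrable.

Away from endpoints, the indicator that an answer $\alpha$ lies in the arc with center $\alpha_0$ and half-width $r$ is

$$\tfrac12\big(1+\operatorname{sgn}(\cos\alpha\cos\alpha_0+\sin\alpha\sin\alpha_0-\cos r)\big).$$

Define the $j$th phase recursively by

$$a_j=\sum_{\text{nodes }v\text{ making query }j}1_v\cdot\Lambda\,m_v^{\mathsf T}\Gamma\mathbf x .$$

Here $m_v$ is the query at $v$, and $1_v$ is the product of the arc indicators in $a_1,\dots,a_{j-1}$ that lead to $v$. Form the output in the same way from the values at the leaves.

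The resulting expression has at most $s$ phases, has size independent of $\Lambda$, and equals $g(\Lambda\Gamma\mathbf x)$ almost everywhere. By Weyl's criterion, $\Lambda\Gamma\mathbf x$ becomes uniform on $\mathbb T^k$. The error therefore tends to at most $\Delta_s(f)+2\varepsilon$. ∎

#### Proof of Corollary 4.5

Querying $s$ coordinates leaves variance $(k-s)/2$, which gives the upper bound.

After any $s$ queries, the conditional law of $\theta$ is a mixture of uniform laws on cosets of $K_W$, where $W$ is the span of the queries. The images of the $k$ coordinate vectors span $\mathbb Q^k/W$, which has dimension at least $k-s$.

Group the nonzero images by equality up to sign. There are at least $k-s$ groups, so at least $k-2s$ groups have a single member. For each such index $j$, the function $\sin\theta_j$ has mean zero and variance $1/2$ on every coset, and is orthogonal there to all other summands. The conditional variance is thus at least $(k-2s)/2$.

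Since $\operatorname{Var}f=k/2$, the bounds on $R^2$ follow. ∎
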